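# Smooth Constrained Optimization on a Ball: The Sharp Dimension Bound for the Singularities of the Optimum Value Function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider nonlinear programs on a closed ball in $R^n$ with $m<n$ equality constraints and any finite number of inequality constraints. The objective is of class $C^p$ and the constraints are of class $C^k$, where $2\le p\le k$ are integers. The parameters are a linear term in the objective and the right hand sides. For all such dimensions and smoothness classes, we determine the largest possible Hausdorff dimension of the closed set of feasible parameters near which the global optimum value function is not of class $C^2$. In particular, this set has measure zero for all data if and only if $m\le1$ or $k\ge (n-m)/2+1$. In the remaining cases it can have interior points.

AMS Subject Classification: 90C31, 90C30, 58K05, 28A78

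Key Words: Nonlinear programming, Sensitivity analysis, Hausdorff dimension, Morse–Sard theorem

**SIGNIFICANCE AND EXPLANATION**

The optimum value of a sufficiently smooth nonconvex program is known to depend smoothly on the usual perturbation parameters, outside a set of measure zero. For programs on a ball, we find exactly how large the dimension of this exceptional set can be. We also cover constraints which are too rough for Sard's theorem. The answer depends on the kind of constraints: inequalities alone, one equation together with inequalities, and two or more equations give three different formulas.

## Introduction

We study the programs

$$(P(u,v,w)):\qquad \underset{\|x\|^2\le c}{\text{minimize}}\ \{f(x)-u^Tx\ \text{ subject to }\ g(x)=v,\ h(x)\le w\},$$

where $f:R^n\to R$, $g:R^n\to R^m$, $h:R^n\to R^l$; $c>0$; $m,l\ge0$; $n\ge m+1$. Throughout the paper,

$$f\in C^p,\qquad g,h\in C^k,\qquad 2\le p\le k\ \text{ integers}.$$

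Write $\pi=(u,v,w)\in R^N$, where $N=n+m+l$. Let $\omega(\pi)$ be the global optimum value, with $\omega(\pi)=+\infty$ for an infeasible program. The *singular set* $\Sigma$ consists of those $\pi$ with $\omega(\pi)<\infty$ which have no neighborhood on which $\omega$ is finite and of class $C^2$.

Fujiwara [6, Theorem B] proved that if $l=0$, $f\in C^2$ and $g\in C^{n-m+1}$, then $\omega$ is $C^2$, where finite, on an open dense set. His open set also has full measure. This work builds on Spingarn and Rockafellar [14], who proved that local solutions are nondegenerate for almost every parameter when the constraints are of class $C^n$. A recent version for smooth bilevel programs is given in [7]. For semi-algebraic data, the exceptional parameters have codimension at least one (Drusvyatskiy, Ioffe and Lewis [2]).

Here we find the optimal codimension for data of finite smoothness. Put

$$\kappa=\min\Big\{\frac{p-2}{p-1},\ \kappa_0\Big\},\qquad
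\kappa_0=\begin{cases}1&\text{if } m=0,\text{ or } m=1 \text{ and } l=0,\\[1mm]
\dfrac{k-1}{n-1}&\text{if } m=1\text{ and } l\ge1,\\[3mm]
\max\Big\{0,\ 2-\dfrac{n-m+2}{k}\Big\}&\text{if } m\ge2,\end{cases}$$

and consider the condition

$$m\le 1\quad\text{or}\quad 2k\ge n-m+2.\tag{$*$}$$

We prove three theorems.

- The parameters for which some local solution is degenerate form a set of Hausdorff dimension at most $N-\kappa$. This set has measure zero under $(*)$ (Theorem A).
- The closed set $\Sigma$ satisfies the same two conclusions, and off $\Sigma$ the function $\omega$ is $C^p$ where finite (Theorem B).
- Both dimension bounds are attained for every $n,m,l,p,k$ as above. When $(*)$ fails, $\Sigma$ can have interior points (Theorem C).

Thus the measure zero statement of [6] is refined by a sharp dimension estimate, with inequality constraints allowed. Moreover, its hypothesis $g\in C^{n-m+1}$ is lowered to $C^2$ for $m=1$, and to the optimal integer class $C^{\lceil (n-m)/2\rceil+1}$ for $m\ge2$.

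The proofs in [6] and [14] use Sard's theorem to make every feasible point regular. This is not possible under our assumptions, and we do not claim that almost every program is a Morse program in the sense of [6]. Instead, we use minimality to count the irregular *solutions*. The principal new steps are this count (Lemma 3) and the construction showing that the exponent $(k-1)/(n-1)$ is exact (Proposition 9).

## 1. Preliminaries and Notation

We write $\dim$ for Hausdorff dimension and $\mathcal H^s$ for Hausdorff measure. "Null" refers to Lebesgue measure. The following facts will be used. The first is Federer's theorem [4, 3.4.3]; the others are standard (see [3]).

**(1.1)** Let $\Phi$ be a $C^s$ map, $s\ge1$, from a $q$-dimensional manifold into a Euclidean space, and let $0\le r<q$. The image of $\{x\mid \operatorname{rank}D\Phi(x)\le r\}$ has $\mathcal H^{r+(q-r)/s}$-measure zero.

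**(1.2)** The dimension of a countable union is the supremum of the dimensions. A $C^1$ map does not increase dimension. If $E\neq\emptyset$ and $O\subseteq R^a$ is open and nonempty, then $\dim(E\times O)=\dim E+a$.

**(1.3)** Let $\delta_j\to0$ geometrically, and suppose that $E_j$ is covered by $O(j\delta_j^{-s})$ cubes of side $\delta_j$. The points belonging to infinitely many $E_j$ form a set of dimension at most $s$.

**(1.4)** Suppose a Borel probability measure gives every cube of side $\delta$ mass at most $\delta^{s-o(1)}$ as $\delta\to0$. Then every set of full measure has dimension at least $s$. It suffices to check the hypothesis along a sequence $\delta_j\downarrow0$ with $\delta_j/\delta_{j+1}$ bounded.

## 2. Nondegenerate Solutions: Definition and Properties

Let $B=\{x\mid\|x\|^2<c\}$ and $S=\{x\mid\|x\|^2=c\}$. A *face* is a pair $(X,J)$ with $X\in\{B,S\}$ and $J\subseteq\{1,\dots,l\}$. A feasible point $x$ of $(P(\pi))$ has face $(X,J)$ if $x\in X$ and $J=\{i\mid h_i(x)=w_i\}$. For a given face, put

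$$G=(g,h_J),\qquad M=m+|J|,\qquad \pi_J=(u,v,w_J).$$

Let $W=B\times R^M\times\{0\}$ if $X=B$, and $W=S\times R^M\times R$ if $X=S$. In both cases $\dim W=n+M$. Define the $C^{p-1}$ map

$$\Psi:W\to R^{n+M},\qquad \Psi(x,\lambda,\nu)=\big(\nabla f(x)+DG(x)^T\lambda+\nu x,\ G(x)\big).$$

The *inequality multipliers* are the components of $\lambda$ belonging to $h_J$, together with $\nu$ if $X=S$.

Let $x$ be a local solution with face $(X,J)$, and suppose that

**(N1)** $G|_X$ is a submersion at $x$.

This says that the gradients of all active constraints are linearly independent. By the classical necessary conditions [9], there are unique multipliers with $\Psi(x,\lambda,\nu)=\pi_J$, and the inequality multipliers are nonnegative. Moreover,

$$\mathcal L=D^2f(x)+\sum_i\lambda_iD^2G_i(x)+\nu I$$

is positive semidefinite on $T_xX\cap\ker DG(x)$.

**Definition.** A local solution is *nondegenerate* if it satisfies (N1) and the following two conditions.

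**(N2)** All inequality multipliers are positive.

**(N3)** $\mathcal L$ is positive definite on $T_xX\cap\ker DG(x)$.

We denote by $\mathcal D$ the set of $\pi$ for which $(P(\pi))$ has a degenerate local solution.

Under (N1), projection to the $x$-component identifies $\ker D\Psi$ with the null space of the form $\mathcal L$ on $T_xX\cap\ker DG(x)$. Hence at a local solution satisfying (N1),

$$\text{(N3) holds}\iff D\Psi(x,\lambda,\nu)\text{ is invertible}.\tag{2.1}$$

The next lemma is a form of Fiacco's sensitivity theorem [5].

**Lemma 1.** *Let $\bar x$ be a nondegenerate local solution of $(P(\bar\pi))$. There are neighborhoods $U$ of $\bar x$ and $O$ of $\bar\pi$, and a $C^{p-1}$ map $x(\cdot):O\to U$ with $x(\bar\pi)=\bar x$, such that for $\pi\in O$:*

(a) *$x(\pi)$ is feasible;*

(b) *any local solution of $(P(\pi))$ in $U$ equals $x(\pi)$ and is nondegenerate;*

(c) *the function $f(x(\pi))-u^Tx(\pi)$ is $C^p$, and its gradient in $u$ is $-x(\pi)$.*

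*Proof.* By (2.1) we can define $(x(\pi),\lambda(\pi),\nu(\pi))=\Psi^{-1}(\pi_J)$, using the local inverse. Inactive constraints stay inactive, which gives (a).

Let $x$ be a local solution close to $\bar x$, for a parameter close to $\bar\pi$. Its active constraints are among those of $\bar x$, whose gradients remain independent at $x$. Its multipliers, extended by zeros, are therefore close to those of $\bar x$. By (N2) it has the same face as $\bar x$, with positive inequality multipliers. The local injectivity of $\Psi$ and (2.1) give (b).

Finally, the differential of the function in (c) is $-x(\pi)^Tdu-\lambda(\pi)^Td(v,w_J)$, which is $C^{p-1}$. Q.E.D.

## 3. Equality and Inequality Constraints: Generic Property

We begin with a version of A. P. Morse's decomposition [13]. A version with parameters is due to Moreira [12]. We need $C^2$ charts, so we include the proof, which follows their induction.

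By a *chart* in $R^r\times R^q$ we mean a $C^2$ map $\psi(a,y)=(a,\zeta(a,y))$, defined on an open subset of $R^r\times R^{q'}$ with $0\le q'\le q$, such that $D_y\zeta$ is everywhere injective.

**Lemma 2.** *Let $A\subseteq R^r\times R^q$ and let $s\ge1$ be an integer. There are countably many charts $\psi_i$, and subsets $A_i$ of their domains, such that $A=\bigcup_i\psi_i(A_i)$ and the following holds. If $(a,y)\in A_i$, and $H$ is a $C^s$ function near $\psi_i(a,y)$ which vanishes on $A$ near that point, then*

$$H(\psi_i(a,y'))=O(\|y'-y\|^s)\quad\text{as } y'\to y .$$

*Proof.* We use induction on $q+s$. If $q=0$ or $s=1$, the identity chart suffices. Otherwise write the coordinates as $(a,z)$. Let $A'$ be the set of points of $A$ at which $D_zH=0$ for every $C^s$ function $H$ that is defined near the point and vanishes on $A$ near it.

Apply the induction hypothesis to $A'$ with exponent $s-1$. If $H$ vanishes on $A$ near a point of $A'$, then $D_zH$ vanishes on $A'$ near that point. Thus $D_zH(\psi_i(a,y'))=O(\|y'-y\|^{s-1})$. Integration along the segment from $y$ to $y'$ gives the required estimate.

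Near a point of $A\setminus A'$, the implicit function theorem places $A$ in the image of a $C^s$ chart $\vartheta$ defined on an open subset of $R^r\times R^{q-1}$. Apply the induction hypothesis to $\vartheta^{-1}(A)$ with exponent $s$. Compose the resulting charts with $\vartheta$, restricting their domains as necessary. The estimate holds because $H\circ\vartheta$ is $C^s$. Countably many such neighborhoods cover $A\setminus A'$. Q.E.D.

The next lemma is the main estimate. It concerns solutions at which the objective decreases to first order in some direction, while the constraints change only to order $k$.

**Lemma 3.** *Let $\Omega\subseteq R^s\times R^q$ be open, and let $F:\Omega\to R$ and $\gamma:\Omega\to R^e$ be $C^1$, where $q,e\ge1$. Label each component of $\gamma$ as an equality or an inequality, with at most one equality. Let $\mathcal B$ be a set of points $b=(\alpha,y)\in\Omega$ such that*

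(a) *$D_yF(b)\ne0$;*

(b) *$\gamma(\alpha,y')-\gamma(b)=O(\|y'-y\|^k)$ as $y'\to y$;*

(c) *$y$ is a local minimizer of $F(\alpha,\cdot)$ subject to $\gamma_i(\alpha,\cdot)=\gamma_i(b)$ or $\gamma_i(\alpha,\cdot)\le\gamma_i(b)$, according to the labels.*

*Put $d=\max\{k,q-1\}$ if both labels occur, and $d=k$ otherwise. Then*

$$\dim\{(\alpha,\gamma(b))\mid b=(\alpha,y)\in\mathcal B\}\le s+e-\frac{k-1}{d}.$$

*Proof.* **Step 1. A comparison between solutions.** By (1.2) we may split $\mathcal B$ into countably many parts and treat each separately. After permuting the $y$-coordinates and changing a sign, we may assume $\partial F/\partial y_1<0$ on $\mathcal B$. Splitting again, we obtain $\epsilon\in(0,1)$, $L_0\ge1$ and a compact convex set $Z\subseteq\Omega$ with the following properties.

The diameter of $\mathcal B$ is at most $\epsilon$, and $Z$ contains its $3\epsilon$-neighborhood. The minimality in (c) holds on the ball of radius $3\epsilon$ about $y$. Finally, with

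$$\Gamma=\{\xi=(t,\eta)\in R\times R^{q-1}\mid 0\le t\le\epsilon,\ \|\eta\|\le\epsilon t\},$$

we have, for all $b\in\mathcal B$ and $\xi\in\Gamma$,

$$\|\gamma(\alpha,y+\xi)-\gamma(b)\|\le L_0t^k,\qquad F(\alpha,y+\xi)\le F(b)-t/L_0.\tag{3.1}$$

The letter $t$ always denotes the first coordinate of $\xi$. The functions $F$ and $\gamma$ are bounded and Lipschitz on $Z$. All implied constants below may depend on the part of $\mathcal B$ under consideration.

Denote the equality component of $\gamma$ by $\varphi$, and put

$$v=\varphi(b),\qquad \Delta_b(\xi)=\varphi(\alpha,y+\xi)-v.$$

Let $\sigma$ be the value at $b$ of the first inequality component. Let $\theta\in R^T$ consist of $\alpha$ and of the differences $\gamma_i(b)-\sigma$ for the remaining inequality components. We omit $v$ or $\sigma$, and all conditions involving it, if the corresponding label does not occur. Then $(\theta,v,\sigma)$ is obtained from $(\alpha,\gamma(b))$ by an invertible linear map. Primes will indicate the same quantities for a second point $b'$.

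A *$\delta$-slab* is the set of $b\in\mathcal B$ for which $\theta$ lies in a given cube of a grid of mesh $\delta$. There are $O(\delta^{-T})$ nonempty slabs. There is a constant $L\ge1$ such that, for $b,b'$ in the same $\delta$-slab and $\xi\in\Gamma$,

$$|\Delta_b(\xi)|\le Lt^k,\qquad |\varphi(\alpha',y+\xi)-v-\Delta_b(\xi)|\le L\delta,\tag{3.2}$$

and

$$\left.\begin{array}{l}\varphi(\alpha',y+\xi)=v'\\ \sigma'-\sigma\ge L(t^k+\delta)\end{array}\right\}\ \Longrightarrow\ F(b')\le F(b)-t/L+L\delta.\tag{3.3}$$

Indeed, (3.2) follows from (3.1) and the Lipschitz bounds. For each inequality component we have

$$\gamma_i(\alpha',y+\xi)\le\gamma_i(b)+L_0t^k+O(\delta),\qquad \gamma_i(b')\ge\gamma_i(b)+\sigma'-\sigma-\delta .$$

For large $L$, the hypotheses of (3.3) therefore make $y+\xi$ feasible for the program in (c) belonging to $b'$. This point is within $3\epsilon$ of $y'$. Hence $F(b')\le F(\alpha',y+\xi)$, and (3.3) follows from (3.1).

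**Step 2. Only one label occurs.** Suppose first that all components are inequalities. Take $\xi=(\delta^{1/k},0)$ in (3.3). For small $\delta$, within one slab,

$$\sigma'-\sigma\ge2L\delta\ \Longrightarrow\ F(b')\le F(b)-\delta^{1/k}/(2L).\tag{3.4}$$

Since $F$ is bounded, a $2L\delta$-separated set of values of $\sigma$ in the slab has $O(\delta^{-1/k})$ elements. The points $(\theta,\sigma)$ are thus covered by $O(\delta^{-T-1/k})$ cubes of side $\delta$. As $T+1=s+e$, this proves the assertion.

Suppose next that $\gamma=\varphi$. By (c) and (3.1), $\Delta_b(t,0)\ne0$ for $0<t\le\epsilon$. Split $\mathcal B$, and change the sign of $\varphi$ if necessary. We may then assume that, for some $\tau_0>0$, we have $\Delta_b(\epsilon,0)\ge2\tau_0$ and $|v-v'|\le\tau_0$ for all $b,b'$.

Let $b,b'$ lie in one slab, with $v'-v\ge2L\delta$ and $L\delta\le\tau_0$. By (3.2) and the intermediate value theorem, $\varphi(\alpha',y+\xi)=v'$ for some $\xi=(t,0)\in\Gamma$. Then $Lt^k\ge\Delta_b(\xi)\ge L\delta$. So (3.4) holds with $v$ in place of $\sigma$, and the same count applies.

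**Step 3. Both labels occur.** Now $T+2=s+e$. We divide the points into three types. For each type, every point will be counted at infinitely many scales $\delta$ from a fixed geometric sequence. In each $\delta$-slab, we shall cover the pairs $(v,\sigma)$ counted at scale $\delta$ by

$$O\big(\delta^{-2+(k-1)/d}\log(1/\delta)\big)\tag{3.5}$$

squares of side $\delta$. By (1.3), this will finish the proof.

For large $j$, put $\Gamma_j=\{\xi\in\Gamma\mid2^{-j}\le t\le2^{1-j}\}$. The sets $\Gamma_j$ and $\Gamma_j\cup\Gamma_{j-1}$ are convex, and $\Gamma_j$ contains a ball of radius comparable to $2^{-j}$.

*Type I: for infinitely many $j$, we have $|\Delta_b|\le2^{-jd}$ on $\Gamma_j$.*

Fix $j$, put $R=2^{-j}$ and $\delta=R^d$, and count the points which have this property at $j$. Fix a slab, and let $\alpha_0$ be the first component of one of its points. The set $y+\Gamma_j$ contains a point $y_0$ of a fixed grid of mesh comparable to $R$. There are $O(R^{-q})$ possibilities for $y_0$.

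By (3.2), $\varphi(\alpha_0,y_0)$ determines $v$ up to $O(\delta)$. By (3.1), $\gamma(\alpha_0,y_0)$ determines $\sigma$ up to $O(R^k+\delta)=O(R^k)$. Since $q\le d+1$, the number of squares needed is

$$O(R^{-q}R^k/\delta)=O(R^{k-1}\delta^{-2}),$$

in agreement with (3.5).

*Type II: for infinitely many $j$, the function $\Delta_b$ takes on $\Gamma_j\cup\Gamma_{j-1}$ both a value $\ge2^{-jd}$ and a value $\le-2^{-jd}$.*

Fix $j$, and put $R=2^{-j}$ and $\delta=R^d/(2L)$. Consider the points with this property at $j$ which lie in one slab and have $v$ in one interval of length $\delta$. For two such points, (3.2) and the intermediate value theorem give $\xi$ with $R\le t\le4R$ and $\varphi(\alpha',y+\xi)=v'$. For large $j$, (3.3) yields

$$\sigma'-\sigma\ge L((4R)^k+\delta)\ \Longrightarrow\ F(b')\le F(b)-R/(2L).$$

As in Step 2, the values of $\sigma$ lie in $O(1/R)$ intervals of length $O(R^k)$. There are $O(1/\delta)$ intervals for $v$. Thus $O(R^{k-1}\delta^{-2})$ squares again suffice.

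*Type III: the remaining points.*

For all large $j$, the function $\Delta_b$ takes on $\Gamma_j$ a value of modulus greater than $2^{-jd}$. Since $b$ is not of Type II, these values eventually all have the same sign. After splitting and changing the sign of $\varphi$ if necessary, we may assume that they are positive. For small $\tau>0$, define

$$R_b(\tau)=\min\{t\mid\xi\in\Gamma,\ \Delta_b(\xi)\ge\tau\}.$$

This function is nondecreasing. By (3.2), and by considering the largest $j$ with $2^{-jd}\ge\tau$, we get

$$(\tau/L)^{1/k}\le R_b(\tau)\le4\tau^{1/d}\qquad(0<\tau\le\tau_0),\tag{3.6}$$

where $\tau_0$ is a power of $2$ depending on $b$.

We claim that there is a constant $C_b$ such that, for infinitely many $\delta=2^{-i}$,

$$\frac{R_b(\tau)^k}{\tau}\le C_b\frac{R_b(\delta)^k}{\delta}\qquad\text{for all }\tau\in[\delta,\tau_0].\tag{3.7}$$

The sequence $2^iR_b(2^{-i})^k$ is bounded below by $1/L$. By monotonicity, twice its $i$-th term bounds $R_b(\tau)^k/\tau$ on $[2^{-i-1},2^{-i}]$. If the sequence is bounded above, every large $i$ will do. Otherwise we take the indices at which it exceeds all its earlier terms. This proves the claim. Splitting once more, we may assume that $\tau_0$ and $C_b$ are independent of $b$, and that $|v-v'|\le\tau_0/2$ for all $b,b'$.

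Fix a small $\delta=2^{-i}$ and a slab, and consider its points satisfying (3.7). Sort them according to the power $R$ of $2$ for which $R\le R_b(\delta)<2R$. By (3.6) there are $O(\log(1/\delta))$ values of $R$, and

$$\tfrac12(\delta/L)^{1/k}\le R\le4\delta^{1/d}.\tag{3.8}$$

In particular, $L\delta<R/(2L)$ for small $\delta$. For each $R$, sort the points further into $O(1/R)$ classes, on each of which $F$ varies by less than $R/(2L)$. We show that within one class

$$v'-v\ge2L\delta\ \Longrightarrow\ \sigma'-\sigma\le\Lambda(v'-v),\qquad\text{where }\Lambda=CR^k/\delta\ge1\tag{3.9}$$

and $C$ is a sufficiently large constant.

Put $\tau=v'-v+L\delta$, so that $\delta\le\tau\le2(v'-v)\le\tau_0$. Let $\xi^*\in\Gamma$ attain the minimum defining $R_b(\tau)$. By (3.2),

$$\varphi(\alpha',y)\le v'\le\varphi(\alpha',y+\xi^*).$$

Hence $\varphi(\alpha',y+\xi)=v'$ for some $\xi$ on the segment $[0,\xi^*]$. There $\Delta_b(\xi)\ge v'-v-L\delta\ge\delta$, so $R\le t\le R_b(\tau)$. The conclusion of (3.3) is impossible within a class. Therefore

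$$\sigma'-\sigma<L\big(R_b(\tau)^k+\delta\big).$$

Together with (3.7) and the lower bound in (3.8), this proves (3.9).

Divide the $(v,\sigma)$-plane into vertical columns of width $2L\delta$. Only $O(1/\delta)$ of them are occupied. Put $\rho=\sigma-\Lambda v$. Consider two distinct columns of the same parity. By (3.9), no value of $\rho$ from the class in the right column exceeds a value in the left column. All values of $\rho$ lie in an interval of length $O(\Lambda)$. So the oscillations of $\rho$ in the individual columns have sum $O(\Lambda)$.

In each column, the oscillation of $\sigma$ exceeds that of $\rho$ by at most $2L\Lambda\delta$. Thus the oscillations of $\sigma$ also have sum $O(\Lambda)$, and the class is covered by $O(\Lambda/\delta)=O(R^k\delta^{-2})$ squares. Summing over the $O(1/R)$ classes and then over $R$, and using (3.8), we obtain (3.5). Q.E.D.

**Proposition 4.** *Put $d_*=k$ if $m=0$ or $l=0$, and $d_*=\max\{k,n-m\}$ otherwise. Consider the parameters for which some local solution $x$, with face $(X,J)$, violates (N1) but satisfies $\operatorname{rank}D(g|_X)(x)\ge m-1$. They form a set of dimension at most $N-(k-1)/d_*$.*

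*Proof.* Fix the face and the rank $r<M$ of $D(G|_X)(x)$. By (1.2), it suffices to bound the dimension of the corresponding set of $\pi_J$ by $n+M-(k-1)/d_*$.

At $x$ we can select $r$ components of $G$ with independent differentials on $X$, including all but at most one of the components of $g$. Fix this selection. The part of $X$ on which these differentials are independent is covered by countably many $C^k$ coordinate systems $(a,z)$, in which $a\in R^r$ consists of the selected components. In such coordinates $G=(a,\tilde\gamma(a,z))$, and $x$ belongs to $A=\{D_z\tilde\gamma=0\}$.

Apply Lemma 2 to $A$ with $s=k-1$, and use it for the entries of $D_z\tilde\gamma$. We obtain countably many $C^2$ maps $\psi$ from open subsets of $R^r\times R^q$ into $X$, with $q\le n-r$ depending on $\psi$, such that $D_y\psi$ is injective and

$$G(\psi(a,y))=(a,\gamma(a,y)).$$

By one further integration, every solution under consideration has the form $x=\psi(a,y)$ with

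$$\gamma(a,y')-\gamma(a,y)=O(\|y'-y\|^k).$$

Fix $\psi$. Put $\alpha=(u,a)$ and $F(\alpha,y)=f(\psi(a,y))-u^T\psi(a,y)$. Up to the order of the coordinates, $\pi_J=(\alpha,\gamma(a,y))$.

The equation $D_yF=0$ reads $(D_y\psi)^T(\nabla f(\psi)-u)=0$. Its left side is $C^1$, and its derivative in $u$ has rank $q$. Its solutions $(u,a,y)$ therefore form a $C^1$ manifold of dimension $n+r\le n+M-1$. They contribute a set of $\pi_J$ of at most this dimension. This includes the case $q=0$.

At the other points, Lemma 3 applies with $s=n+r$ and $e=M-r$, each component of $\gamma$ keeping its original label. Condition (c) holds because, with $a$ fixed, $\psi$ maps nearby feasible points of the reduced program to nearby feasible points of $(P(\pi))$. If both labels occur, then $m,l\ge1$ and $q-1\le n-r-1\le n-m$. So $d\le d_*$ in all cases. Q.E.D.

**Theorem A.** *Let $f\in C^p$ and $g,h\in C^k$, with $2\le p\le k$ and $n\ge m+1$. Then $\dim\mathcal D\le N-\kappa$. If $(*)$ holds, then $\mathcal D$ is null.*

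*Proof.* Fix a face. A degenerate local solution falls into one of four cases.

(i) *(N1) holds and (N2) fails.* Then $\pi_J$ lies in the image under $\Psi$ of one of finitely many hypersurfaces of $W$. These parameters form a set of dimension at most $N-1$.

(ii) *(N1) holds and (N3) fails.* By (2.1), $\pi_J$ is a critical value of $\Psi$. By (1.1), the critical values have $\mathcal H^{n+M-1+1/(p-1)}$-measure zero. These parameters form a null set of dimension at most $N-(p-2)/(p-1)$.

(iii) *$\operatorname{rank}D(g|_X)(x)\le m-2$.* Then $m\ge2$, and by (1.1), $v$ lies in a set of $\mathcal H^{m-2+(n-m+2)/k}$-measure zero. These parameters form a set of dimension at most $N-\kappa_0$, which is null if $2k\ge n-m+2$.

(iv) *(N1) fails and $\operatorname{rank}D(g|_X)(x)\ge m-1$.* Proposition 4 gives a null set of dimension at most $N-(k-1)/d_*$.

It remains to check that $(k-1)/d_*\ge\kappa$. If $d_*=k$, this follows from $(k-1)/k>(p-2)/(p-1)$. Otherwise $d_*=n-m>k$ and $m,l\ge1$. For $m=1$ we have $(k-1)/d_*=\kappa_0$. For $m\ge2$ we have

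$$\frac{k-1}{d_*}-\Big(2-\frac{d_*+2}{k}\Big)=\Big(\frac{k}{d_*}+\frac{d_*}{k}-2\Big)+\Big(\frac2k-\frac1{d_*}\Big)>0 .$$

Q.E.D.

## 4. Equality and Inequality Constraints: Sensitivity Analysis

Since the ball is compact, $\{\omega<\infty\}$ is closed, and hence so is $\Sigma$. We now describe $\Sigma$ in terms of the global solutions.

**Proposition 5.** *Let $\omega(\bar\pi)<\infty$.*

(a) *Suppose all global solutions of $(P(\bar\pi))$ are nondegenerate. Then near $\bar\pi$ the set $\Sigma$ is contained in finitely many $C^p$ hypersurfaces.*

(b) *We have $\bar\pi\notin\Sigma$ if and only if $(P(\bar\pi))$ has exactly one global solution and it is nondegenerate. In this case $\omega$ is $C^p$ near $\bar\pi$.*

*Proof.* Suppose all global solutions are nondegenerate. They form a compact set, and they are isolated by Lemma 1. Denote them by $\bar x^1,\dots,\bar x^r$. Let $x^i(\pi)$ and $U_i$ be given by Lemma 1, and put $\omega_i(\pi)=f(x^i(\pi))-u^Tx^i(\pi)$.

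Near $\bar\pi$ we have $\omega\le\min_i\omega_i$. Consequently, any limit of global solutions for parameters tending to $\bar\pi$ is a global solution for $\bar\pi$. By compactness, all global solutions for $\pi$ near $\bar\pi$ lie in $\bigcup_i U_i$. Lemma 1(b) now gives $\omega=\min_i\omega_i$ near $\bar\pi$.

The gradients $\nabla_u\omega_i(\bar\pi)=-\bar x^i$ are distinct. So for $i\ne j$, the set $\{\omega_i=\omega_j\}$ is a $C^p$ hypersurface near $\bar\pi$. Off these sets $\omega$ is $C^p$. This proves (a), and also the sufficiency and the last assertion in (b).

Conversely, suppose $\omega$ is finite and $C^2$ near $\bar\pi$. Let $x$ be a global solution for a nearby $\pi=(u,v,w)$. Then $\omega(u',v,w)\le f(x)-u'^Tx$, with equality at $u'=u$. Thus the global solution is unique and equals $x(\pi):=-\nabla_u\omega(\pi)$, which is a $C^1$ function of $\pi$.

Let $(X,J)$ be the face of $\bar x=x(\bar\pi)$, and freeze the $w_i$ with $i\notin J$. We have $g(x(\pi))=v$ identically. The functions $h_i(x(\pi))-w_i$, $i\in J$, have a maximum at $\bar\pi$, and so does $\|x(\pi)\|^2$ if $X=S$. Hence $Dx(\bar\pi)$ maps into $T_{\bar x}X$, and $DG(\bar x)Dx(\bar\pi)$ is the projection onto the coordinates $(v,w_J)$. This proves (N1).

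For $\pi$ near $\bar\pi$, the constraints active at $x(\pi)$ are among those active at $\bar x$. Extending the multipliers by zeros, we get

$$u=\nabla f(x(\pi))+DG(x(\pi))^T\lambda(\pi)+\nu(\pi)x(\pi).$$

By linear independence, $\Theta(\pi_J)=(x(\pi),\lambda(\pi),\nu(\pi))$ is $C^1$. At $\bar\pi$, its derivative maps into the tangent space of $W$, and $D\Psi\,D\Theta=I$. Since $\dim W=n+M$, both factors are isomorphisms. So (N3) holds by (2.1).

If an inequality multiplier vanished at $\bar\pi$, it would have a minimum there, and its derivative would vanish. This contradicts the surjectivity of $D\Theta$ onto the tangent space of $W$. So (N2) holds. Q.E.D.

**Theorem B.** *Let $f\in C^p$ and $g,h\in C^k$, with $2\le p\le k$ and $n\ge m+1$. Then $\Sigma$ is closed and*

$$\dim\Sigma\le N-\kappa .$$

*Every point outside $\Sigma$ has a neighborhood on which either all programs are infeasible, or the global solution is unique and nondegenerate and $\omega$ is of class $C^p$. If $(*)$ holds, the complement of $\Sigma$ is open, dense and of full measure.*

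*Proof.* By Proposition 5(a), countably many hypersurfaces cover $\Sigma\setminus\mathcal D$. Since $\kappa<1$, the assertions follow from Theorem A and Proposition 5(b). Q.E.D.

**Remark.** The representation of $\omega$ as a minimum of finitely many local value functions is the method of [6]. Dividing a singular set into a degenerate part, estimated by (1.1), and a part covered by hypersurfaces is familiar for distance functions; see Mantegazza and Mennucci [10]. The additional difficulty here is the failure of (N1), which is handled by Lemma 3.

## 5. Sharpness of the Bounds

We give one construction for each exponent that can determine $\kappa$. The substitution $x\mapsto\rho x$ merely rescales $u$ and $c$, so we may take $c$ as large as we wish. By Proposition 5(b),

$$\text{if }(P(\pi))\text{ has a degenerate global solution, then }\pi\in\Sigma\cap\mathcal D.\tag{5.1}$$

We use a system of nested cubes in $R^q$, as in Kaufman [8]. The cube of generation $0$ is $[0,1]^q$. Divide each cube of generation $j-1$ into $2^q$ equal subcubes. In each subcube place a concentric *child*, of generation $j$, with side $2^{-j-1}(j+2)/(j+1)\le2^{-j}$. Its distance from the boundary of the subcube is

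$$\mu_j=\frac{2^{-j-2}}{j(j+1)}.$$

Let $\mathcal Q_j$ be the family of cubes of generation $j$, and let $K_q$ be the limiting Cantor set. Number the children of each cube by digits $\xi(Q)\in\{0,\dots,2^q-1\}$. Points of $K_q$ correspond to digit sequences $(\xi_j)$. We give $K_q$ the probability measure for which the digits are independent and uniform.

For $Q\in\mathcal Q_j$, $j\ge1$, choose smooth functions $\chi_Q,\tilde\chi_Q:R^q\to[0,1]$, supported in the interior of the subcube containing $Q$, such that

$$\tilde\chi_Q=1\text{ near }Q,\qquad\chi_Q=1\text{ on the support of }\tilde\chi_Q .$$

Their derivatives of order $i$ can be taken to be $O((2^jj^2)^i)$. Within a generation, the supports for different cubes are disjoint. Thus $\sum a_Q\chi_Q$ and $\sum a_Q\tilde\chi_Q$ are $C^k$ whenever

$$\sum_j(2^jj^2)^k\max_{Q\in\mathcal Q_j}\|a_Q\|<\infty .$$

This holds if $a_Q=O(b_j)$ for $Q\in\mathcal Q_j$, where

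$$b_j=(2^jj^3)^{-k}.$$

At any point at most one $D\chi_Q$ is nonzero, and on $K_q$ all of them vanish.

Note that $b_j\ge2^kb_{j+1}$. We shall use the following elementary fact.

**(5.2)** If $a_i\ge Ea_{i+1}>0$ for an integer $E\geq2$, then the sums $\sum_{i\le j}e_ia_i$ belonging to different strings of digits $e_i\in\{0,\dots,E-1\}$ differ by at least $a_j$. Each tail $\sum_{i>j}e_ia_i$ is at most $a_j$.

Finally, fix a smooth function $\beta:R\to[0,1]$ with $\beta=0$ on $(-\infty,2]$ and $\beta=1$ on $[3,\infty)$.

**Lemma 6.** *Let $s\ge1$ be an integer, and put $c_j=(2^jj^5)^{-s}$. There is a bounded, nonnegative, nondecreasing $C^s$ function $\phi_s$ on $R$, with $\phi_s'=0$ on $K_1$, such that:*

(a) *for every interval $I$ and every $j\ge1$, the set $K_1\cap\phi_s^{-1}(I)$ has probability at most $(1+|I|/c_j)2^{-j}$;*

(b) *for all but countably many $t\in K_1$, we have $\phi_s(t')<\phi_s(t)$ whenever $t'<t$;*

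(c) *if $s\ge2$, there is $\epsilon>0$ such that $t\in K_1$, $j\ge1$ and $|t'-t|\le\epsilon2^{-j}$ imply $|\phi_s(t')-\phi_s(t)|<(2^jj^3)^{-s}$.*

*Proof.* For each interval of generation $j-1$, take a smooth nondecreasing step from $0$ to $c_j$, whose transition lies within $\mu_j/2$ of the midpoint. Call it a step of generation $j$. Let $\phi_s$ be the sum of all steps. We have $\sum2^jc_j<\infty$. For rescaled copies of a fixed step, the derivatives of orders $1,\dots,s$ of the sum of generation $j$ are $O(j^{-3})$. So $\phi_s$ is $C^s$, and $\phi_s'=0$ on $K_1$.

Values on distinct intervals of generation $j$ differ by at least $c_j$, which proves (a). If $t$ lies in a right child infinitely often, there are steps arbitrarily close to $t$ on its left. This proves (b).

For (c), let $t\in K_1$ and $\mu_{i+1}/2<|t'-t|\le\mu_i/2$. The only steps which vary between $t$ and $t'$ are those of generation greater than $i$ inside the interval of generation $i$ containing $t$. Therefore

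$$|\phi_s(t')-\phi_s(t)|\le\sum_{j>i}2^{j-i-1}c_j\le c_i\le\left(\frac{C|t'-t|}{\log^3(1/|t'-t|)}\right)^s .$$

This gives (c) for sufficiently small $\epsilon$. Q.E.D.

**Proposition 7.** *For any $m$ and $l$, there are data and an open set $O\subseteq\{\omega<\infty\}$ with $\dim(\Sigma\cap\mathcal D\cap O)\ge N-(p-2)/(p-1)$.*

*Proof.* Take $c>n$ and

$$f(x)=\int_0^{x_1}\phi_{p-1}(t)\,dt+\frac12\sum_{i\ge2}x_i^2,\qquad g(x)=(x_2,\dots,x_{m+1}),\qquad h=0 .$$

Let $O$ be defined by $|u_i|<1$ for $i\ge2$, all $|v_i|<1$, and all $w_i>0$. If $\pi\in O$ and $u_1=\phi_{p-1}(t)$ with $t\in K_1$, then $(t,v,u_{m+2},\dots,u_n)$ is a global solution, by convexity. It violates (N3) in the direction of $x_1$. By Lemma 6(a) and (1.4), $\dim\phi_{p-1}(K_1)\ge1/(p-1)$. Now use (5.1) and (1.2). Q.E.D.

The next construction adapts the rank one maps of Kaufman [8] and Bates [1].

**Proposition 8.** *Let $m\ge2$. There are data and an open set $O\subseteq\{\omega<\infty\}$ with $\dim(\Sigma\cap\mathcal D\cap O)\ge N-\kappa_0$. If $2k<n-m+2$, this intersection has interior points.*

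*Proof.* Put $q=n-m+2\ge3$, and write $x=(a,z)\in R^{m-2}\times R^q$. Let $\mathbf e_j=(1,0)$ for odd $j$ and $\mathbf e_j=(0,1)$ for even $j$. The map

$$\gamma(z)=\sum_{j\ge1}\sum_{Q\in\mathcal Q_j}b_j\,\xi(Q)\,\chi_Q(z)\,\mathbf e_j$$

is $C^k$ and has rank at most one everywhere. Take

$$f(x)=z_3,\qquad g(x)=\big(a,\ \gamma(z)+\beta(z_3)(z_1,z_2)\big),\qquad h=0 .$$

Let $V$ be a bounded open set containing $E=[0,1]^{m-2}\times\gamma(K_q)$. Choose $c$ so large that $B$ contains $[0,1]^n$ and all points $(v,3,0,\dots,0)$ with $v\in V$. Then $\omega$ is finite on

$$O=\{\pi\mid 2\sqrt c\,\|u\|<1,\ v\in V,\ \text{all } w_i>0\}.$$

If $\pi\in O$ and $v\in E$, there is a feasible point with $z_3\le1$, so every global solution has $z_3<2$. There $\operatorname{rank}Dg\le m-1$, and (5.1) applies.

It remains to measure $\gamma(K_q)$, which is the product of the two sets

$$\Big\{\sum_{j\text{ odd}}\xi_jb_j\Big\}\quad\text{and}\quad\Big\{\sum_{j\text{ even}}\xi_jb_j\Big\}.$$

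If $2k\ge q$, then $b_j\ge2^qb_{j+2}$. By (5.2), a square of side $b_j$ allows only $O(1)$ choices of $(\xi_1,\dots,\xi_j)$. Its preimage in $K_q$ has probability $O(2^{-qj})$. So $\dim\gamma(K_q)\ge q/k=2-\kappa_0$ by (1.4).

If $2k<q$, then $b_j\le2^qb_{j+2}$ for all large $j$. The greedy expansion then shows that each of the two sets contains an interval. So $\gamma(K_q)$ has interior points. Q.E.D.

**Proposition 9.** *Let $m=1$, $l\ge1$ and $n-1>k$. There are data and an open set $O\subseteq\{\omega<\infty\}$ with*

$$\dim(\Sigma\cap\mathcal D\cap O)\ge N-\frac{k-1}{n-1}.$$

*Proof.* Put $d=n-1$, write $x=(y,t)\in R^d\times R$, and use the cubes in $R^d$. Let $e(Q)\in\{0,\dots,2^k-1\}$ be the residue of $\xi(Q)$ modulo $2^k$. Define

$$g(y)=\sum_{j\ge1}\sum_{Q\in\mathcal Q_j}2^{-dj}\xi(Q)\chi_Q(y),\qquad
\eta(y)=-\sum_{j\ge1}\sum_{Q\in\mathcal Q_j}b_j(1+e(Q))\tilde\chi_Q(y).$$

Both functions are $C^k$; for $g$ this uses $d>k$. On $K_d$ we have $Dg=0$ and

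$$g(y)=\sum_j\xi_j2^{-dj},\qquad\eta(y)=-\sum_j(1+e_j)b_j,$$

where $e_j$ is the residue of $\xi_j$. In particular $g(K_d)=[0,1]$.

Let $\phi=\phi_k$, and fix $A>\sup|\eta|+\sup\phi$. Take $g$ as the equality constraint, and put

$$f(x)=t,\qquad h_1(x)=\eta(y)-\phi(t)-A\beta(t),\qquad h_i=0\quad(i\ge2).$$

Choose $c$ so that $B\supseteq[0,1]^d\times[0,3]$. The points with $t=3$ show that $\omega$ is finite on

$$O=\{\pi\mid0<v<1,\ w_1>-A,\ w_i>0\text{ for }i\ge2\}.$$

*The global solutions.* Let $y\in K_d$ be such that $v=g(y)$ is irrational, and let $t\in K_1$ satisfy Lemma 6(b). Such pairs have probability one. Put $w_1=\eta(y)-\phi(t)$, and let $w_i>0$ for $i\ge2$. We claim that every feasible point $(y',t')$ satisfies

$$t'-t\ge\epsilon_1\|y'-y\|,\tag{5.3}$$

with $\epsilon_1>0$ independent of $(y,t)$.

If $t'\ge2$, this holds because $t'-t\ge1$ and the ball is bounded. If $t'<2$, feasibility gives

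$$g(y')=v,\qquad\phi(t')-\phi(t)\ge\eta(y')-\eta(y).\tag{5.4}$$

For $y'=y$, Lemma 6(b) gives $t'\ge t$.

Suppose $y'\ne y$. Then $y'\notin K_d$, since $v$ has only one expansion in base $2^d$. Also $y'\in[0,1]^d$, since $v\ne0$. Let $P$ be the smallest cube of the system containing $y'$, and let $j-1$ be its generation. Then

$$v=v_P+2^{-dj}\sum_{Q\text{ child of }P}\xi(Q)\chi_Q(y'),$$

where $v_P$ is the finite expansion determined by $P$, and at most one $\chi_Q(y')$ in the sum is nonzero.

Since $v$ is irrational, $0<\chi_Q(y')<1$ for one child $Q$. Hence all the functions $\tilde\chi$ of generation at least $j$ vanish at $y'$. Moreover $v_P<v<v_P+2^{-d(j-1)}$, so $y\in P$. It follows that

$$\eta(y')-\eta(y)\ge b_j,\qquad\|y'-y\|\le\sqrt d\,2^{1-j}.$$

By (5.4), the monotonicity of $\phi$ and Lemma 6(c), we get $t'-t>\epsilon2^{-j}$. This proves (5.3).

By (5.3), the point $(y,t)$ is a global solution for all $u$ in a fixed neighborhood of $0$. It violates (N1), because $Dg(y)=0$.

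*The dimension.* By (5.1) and (1.2), it remains to show that the pairs

$$(v,w_1)=(g(y),\ \eta(y)-\phi(t))$$

just considered form a set of dimension at least $2-(k-1)/d$. Choose $y\in K_d$ and $t\in K_1$ independently at random. Fix a square of side $b_i$, with $i$ large, and put $j=\lfloor ki/d\rfloor<i$. For $(v,w_1)$ to lie in the square, three conditions must hold.

1. Since $b_i\le2^{-dj}$, the string $(\xi_1,\dots,\xi_j)$ must be one of at most three. This has probability $O(2^{-dj})$.
2. Given this string, $\eta(y)$ is determined up to $O(b_j)$. So $\phi(t)$ must lie in a specified interval of length $O(b_j)$. By Lemma 6(a), this has probability $O(j^{2k}2^{-j})$.
3. Given the string and $t$, the sum $e_{j+1}b_{j+1}+\dots+e_ib_i$ must lie in a specified interval of length $O(b_i)$. The residues are independent and uniform, so by (5.2) this has probability $O(2^{-k(i-j)})$.

The square therefore has probability

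$$O\big(j^{2k}\,2^{-(d+1-k)j-ki}\big)\le b_i^{\,2-(k-1)/d-o(1)}.$$

An application of (1.4) finishes the proof. Q.E.D.

**Theorem C.** *Let $c>0$, and let $m,l\ge0$, $n\ge m+1$ and $2\le p\le k$ be integers. There are $f\in C^p$, $g,h\in C^k$ and an open set $O\subseteq R^N$ on which $\omega$ is finite, such that*

$$\dim(\Sigma\cap O)=\dim(\mathcal D\cap O)=N-\kappa .$$

*If $(*)$ fails, the data can be chosen so that $\Sigma\cap\mathcal D$ has interior points.*

*Proof.* The upper bounds are Theorems A and B. If $\kappa=(p-2)/(p-1)$, use Proposition 7. Otherwise

$$\kappa=\kappa_0<\frac{p-2}{p-1}<\frac{k-1}{k}.$$

Then either $m\ge2$, and Proposition 8 applies, or $m=1$, $l\ge1$ and $n-1>k$, and Proposition 9 applies. The last assertion is contained in Proposition 8. Q.E.D.

**Remark.** Let $p=k=3$. With inequality constraints alone, or with a single equation and $l=0$, the optimal codimension is $1/2$ for every admissible $n$. With one equation and $l\ge1$, it is $\min\{1/2,\ 2/(n-1)\}$. With two equations and $n\ge7$, the singular set can have interior points.
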